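# Fat Shattering and PAC Learnability of POVM Hypothesis Classes: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Magner and Padakandla states that a class of quantum measurements is PAC learnable if and only if its fat-shattering dimension is finite at every scale. We show that this statement is false, so it cannot be proved at full strength. Our counterexample consists of commuting projective measurements and has fat-shattering dimension at most one at every scale. We then give short proofs of what is true. Finite fat-shattering dimension is always necessary. It is sufficient for probabilistically observed concept classes, and more generally when it is imposed on the classical channels of a finite, approximately jointly measurable partition. The sufficiency proof replaces covering numbers by one counting inequality. Finally, we give a condition that is equivalent to learnability for every measurement class.

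## 1 Introduction

This work concerns a supervised learning scenario introduced in [1]. A learner receives quantum registers prepared in unknown random states, each with a binary label. By measuring the registers, it must select from a known class a measurement that predicts labels nearly as well as any other in the class.

Magner and Padakandla [3] make three claims about this scenario. We use the numbering of their arXiv version.

- **Claim A** (Corollary 1, the main theorem). A class is PAC learnable if and only if its $\gamma$-fat-shattering dimension is finite for all $\gamma>0$. In that case *denoised empirical risk minimization* (DERM) learns it.
- **Claim B** (Theorem 4, part 2). Suppose the fat-shattering dimension is at most $d$ at all small scales, and the class has finite approximately jointly measurable partitions of every accuracy. Then $O(q(d+\log(1/\delta))/\epsilon^2)$ samples suffice, where $q$ is the size of a partition of accuracy $\epsilon/8$.
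- **Claim C** (Theorem 5, last assertion). Finite fat-shattering dimension implies that such finite partitions exist.

**All three claims are false as stated.** We therefore do not prove Claim A in full. We refute it, prove its valid parts by simpler arguments, and supply a replacement.

### 1.1 Prior work

Finite classes were shown to be learnable in [1], and further upper bounds appear in [2, 4]. We know of no earlier counterexample to Claims A–C, and they remain in use: the proof of [5, Theorem 2] invokes the DERM bound of [3].

The closest negative result is due to Pérez-Guijarro [6], who shows that finite VC dimension does not suffice for learning Boolean functions of quantum states. Those functions need not be measurements, and even a finite class of them can be unlearnable. That result therefore does not decide Claim A.

Classically, fat shattering was introduced in [7] and shown to characterize uniform convergence and agnostic learning in [8, 9]. The hard step is a bound on covering numbers, which [3] imports. Recent proofs build covers through partial concept classes [10], and add chaining to reach the optimal rate [11]. Our Lemma 1 borrows from [9, 10] the idea of comparing functions with thresholds. The quantity $W$ in its proof is, up to normalization, the one that Zou [12] bounds optimally by chaining. We bound it directly, using neither covers nor chaining, at the cost of one logarithm. We have not seen this argument elsewhere.

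Our exact characterization adapts the non-uniform covers of Hopkins, Kane, Lovett and Mahajan [13], combined with greedy averaging in the style of Jones [14].

### 1.2 Our contributions

1. **A counterexample:** Theorem 1 refutes Claims A and B, even against learners that measure all registers jointly.
2. **Short proofs of the corrected conditions:** Theorem 2 proves the necessary condition of [3] in full, together with a repaired sufficient condition. Corollary 1 deduces all of Claim A for probabilistically observed concept classes.
3. **A matching condition:** Theorem 3 characterizes learnability for arbitrary classes. Its condition is operational rather than a combinatorial dimension.
4. **Example classes:** Claim A also fails when the domain contains every state, and Claim C fails even for a learnable class.

The proofs of the theorems are collected in Section 5.

## 2 Main results: Finite fat-shattering dimension does not imply learnability

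### 2.1 Preliminaries

Fix a set $\mathcal X$ of density operators on a Hilbert space and a nonempty class $\mathrm{Hyp}$ of POVMs with outcomes in $\{0,1\}$. Write $E_h$ for the outcome-1 operator of $h$, and put $f_h(x)=\operatorname{tr}(E_hx)$. Under a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$, the misclassification risk of $h$ is

$$R(h)=\mathbb E|f_h(X)-Y|=\mathbb EY-\mathbb E[(2Y-1)f_h(X)].\tag{1}$$

**Definition 1 (PAC learnability [1, 3]).** A learning rule on $m$ samples assigns to each label string a POVM on the $m$ registers, with outcomes in $\mathrm{Hyp}$. This includes adaptive, randomized and entangled procedures. The rule is *$(\epsilon,\delta)$-PAC* if, for every $\mathcal D$, its output $\hat h$ on $m$ independent samples satisfies $R(\hat h)\le\inf_hR(h)+\epsilon$ with probability at least $1-\delta$. The class is *PAC learnable* if such a rule exists for all $\epsilon,\delta\in(0,1)$.

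**Definition 2 (Fat-shattering dimension).** A class $\mathcal F$ of $[0,1]$-valued functions *$\gamma$-shatters* $z_1,\dots,z_d$ if there are witnesses $r_1,\dots,r_d$ such that, for each $\sigma\in\{\pm1\}^d$, some $f\in\mathcal F$ satisfies
$$\sigma_i(f(z_i)-r_i)\ge\gamma\quad\text{for all }i.$$
The supremum of such $d$ is $\mathrm{fat}_\gamma(\mathcal F)$. As in [3], $\mathrm{fat}_\gamma(\mathrm{Hyp})$ refers to the functions $f_h$ on $\mathcal X$.

We make the usual assumption that suprema and selections over classes are measurable. Theorem 1 involves only countable sets and does not need it.

### 2.2 Failure of the sufficient condition

**Theorem 1 (An unlearnable, jointly measurable class).** There are a countable domain and a countable class $\mathrm{Hyp}$ of projective measurements such that:

1. All hypotheses are diagonal in one basis, so $\mathrm{Hyp}$ is jointly measurable.
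2. $\mathrm{fat}_\gamma(\mathrm{Hyp})\le1$ for every $\gamma>0$.
3. No rule is $(\epsilon,\delta)$-PAC for any $\epsilon<1/2$ and $\delta<1$.

Moreover, for each $n$, some class on $n$ qubits satisfies 1 and 2 and requires at least $\log_2((1-\delta)n)$ samples for such $\epsilon,\delta$.

The joint measurement in item 1 has countably many outcomes, which [3] also allows when embedding classical problems. Forbidding this would not rescue Claim A. Nor would it rescue the bound in Claim B, which the $n$-qubit classes violate with $q=d=1$.

**Remark 1 (Where the earlier argument breaks).** There are two separate gaps.

The proof of Claim B must bound the Rademacher complexity of certain functions of a *measurement outcome*. It does so using the fat-shattering dimension of the $f_h$, which are functions of the *state*. In Theorem 1 the former functions are the binary digits of an integer and have infinite VC dimension, while the latter have dimension at most one.

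Claim C is deduced from the inequality
$$k\le2\big(m(2/\gamma+1)^2\big)^{\lceil d\log(2em/(d\gamma))\rceil}\qquad\text{for }m\ge\tbinom k2,$$
where $k$ is any integer not exceeding the joint measurability covering number. For fixed $d\ge1$ and large $k$, the right side exceeds $m\ge k$. The inequality thus puts no bound on $k$.

## 3 Main results: Corrected necessary and sufficient conditions

### 3.1 Denoised empirical risk and channel dimension

The first gap is repaired by computing the dimension on the data that the learner observes.

**Definition 3 (Fine-grained partition).** An *$\eta$-fine-grained partition* consists of:

- a finite partition $P_1,\dots,P_q$ of $\mathrm{Hyp}$;
- a *root* POVM $\Pi_j$ for each cell $P_j$;
- for each $h\in P_j$, a *channel* $\alpha_h$ mapping outcomes of $\Pi_j$ to $[0,1]$.

We require $|\mathbb E\,\alpha_h(Z)-f_h(x)|\le\eta$ for all $x\in\mathcal X$, where $Z$ is the outcome of $\Pi_j$ on $x$. The *channel dimension* at scale $\gamma$ is $\max_j\mathrm{fat}_\gamma\{\alpha_h:h\in P_j\}$.

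Every finite $\eta$-approximately jointly measurable partition in the sense of [3] gives such a partition, with its centers as roots.

**Definition 4 (DERM [3]).** For each cell $P_j$, measure $n$ fresh samples with $\Pi_j$, obtaining outcomes $Z_i$ with labels $Y_i$. For $h\in P_j$ put
$$\mathrm{DER}(h)=\frac1n\sum_{i=1}^n|\alpha_h(Z_i)-Y_i|.$$
Output a hypothesis whose DER is within $\eta$ of the infimum over $\mathrm{Hyp}$.

### 3.2 Necessary and sufficient conditions for PAC learnability

**Theorem 2 (Corrected fat-shattering conditions).** Let $\mathrm{Hyp}$ be any POVM class, and let $\epsilon,\delta\in(0,1)$.

1. **Necessary condition:** If $\gamma>\epsilon+\delta$, every $(\epsilon,\delta)$-PAC rule uses at least $(\gamma-\epsilon-\delta)\,\mathrm{fat}_\gamma(\mathrm{Hyp})$ samples. Hence a learnable class has finite fat-shattering dimension at every scale.
2. **Sufficient condition:** Suppose $\mathrm{Hyp}$ has an $\epsilon/8$-fine-grained partition with $q$ cells whose channel dimension at scale $\epsilon/8$ is at most $d$, a positive integer. Then DERM is $(\epsilon,\delta)$-PAC with sample size
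$$O\!\left(q\,\frac{d\log(2/\epsilon)+\log(2q/\delta)}{\epsilon^2}\right).$$

A *probabilistically observed concept class* is a class of randomized classifiers on a classical domain. In [3] it is regarded as a POVM class by encoding the points of the domain as orthonormal states. For these classes Claim A is true.

**Corollary 1 (Fundamental theorem for distinguishable states).** Suppose the states in $\mathcal X$ have mutually orthogonal supports. Then $\mathrm{Hyp}$ is PAC learnable if and only if $\mathrm{fat}_\gamma(\mathrm{Hyp})<\infty$ for all $\gamma>0$. In that case DERM learns it.

This follows from Theorem 2 with a single cell. The root is the projective measurement that identifies $x$, and $\alpha_h=f_h$, so the channel dimension equals $\mathrm{fat}_\gamma(\mathrm{Hyp})$.

### 3.3 A matching condition for arbitrary classes

By Corollary 1, the functions $f_h$ of Theorem 1 become learnable when their arguments are encoded as orthogonal states. So no property of the abstract function class $\{f_h\}$ can characterize learnability. A correct condition must reflect what can be extracted from the registers.

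**Definition 5 (Coverability by measurement).** $\mathrm{Hyp}$ is *coverable by measurement* if for every $\epsilon\in(0,1)$ there are integers $k,N$ and a POVM on $k$ registers, with outcomes $(h_1,\dots,h_N)\in\mathrm{Hyp}^N$, that has the following property. For every distribution $\mu$ on $\mathcal X$ and every $h\in\mathrm{Hyp}$, when the $k$ states are drawn independently from $\mu$,
$$\Pr\Big[\operatorname{dist}_{L^2(\mu)}\big(f_h,\operatorname{conv}\{f_{h_1},\dots,f_{h_N}\}\big)\le\epsilon\Big]\ge\frac12 .$$

This condition involves neither labels nor risks.

**Theorem 3 (Characterization of learnability).** A POVM class is PAC learnable if and only if it is coverable by measurement.

### 3.4 Examples and applications

The first example shows that the failure of Claim A does not depend on a restricted domain. It combines the standard Hilbert space margin bound with the known dimension dependence of pure state estimation [15]. We prove both in the form needed.

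**Example 1 (Rank-one projections).** Let $\mathcal X$ be the set of all states on $\ell^2$. Let $\mathrm{Hyp}$ consist of the operators $E_v=|v\rangle\langle v|$ for unit vectors $v$. If $x_1,\dots,x_d$ are $\gamma$-shattered, averaging over uniform signs removes the witnesses and gives
$$\gamma d\le\mathbb E\sup_v\Big\langle v\Big|\sum_i\sigma_ix_i\Big|v\Big\rangle\le\mathbb E\Big\|\sum_i\sigma_ix_i\Big\|_{\rm HS}\le\Big(\sum_i\operatorname{tr}x_i^2\Big)^{1/2}\le\sqrt d .$$
Thus $\mathrm{fat}_\gamma(\mathrm{Hyp})\le\gamma^{-2}$.

Now draw $\psi$ uniformly from the unit sphere of an $n$-dimensional subspace, and let $\tau$ be the maximally mixed state on that subspace. Let every sample be $|\psi\rangle\langle\psi|$ with label 1. Excess risk at most $1/2$ means $|\langle v|\psi\rangle|^2\ge1/2$. For fixed $v$ this has probability at most $2^{1-n}$ over $\psi$, because the squared modulus of a coordinate of $\psi$ has the $\mathrm{Beta}(1,n-1)$ law.

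Since $|\psi\rangle\langle\psi|\le n\tau$, the output law of an $m$-sample rule is at most $n^m$ times its output law on $\tau^{\otimes m}$, which does not depend on $\psi$. Its average success probability is therefore at most $n^m2^{1-n}$. This tends to zero as $n\to\infty$, so the class is not learnable.

The second example uses the familiar incompatibility of two complementary qubit measurements [16].

**Example 2 (A learnable class with no finite partition).** Take a direct sum of qubits, with one block for each pair $i<j$ of positive integers. Let $\mathcal X$ consist of the states supported in a single block. On block $(i,j)$, let $E_i$ act as $|0\rangle\langle0|$, let $E_j$ act as $|+\rangle\langle+|$, and let every other $E_l$ vanish. Include also $E_0=0$.

This class is coverable by measurement. Measure the block of each of $\lceil\epsilon^{-2}\rceil$ registers, and list $E_0$ together with $E_i,E_j$ for each block $(i,j)$ observed. If the blocks involving $i$ have $\mu$-mass at most $\epsilon^2$, then $E_0$ approximates $E_i$ to within $\epsilon$. Otherwise $E_i$ is listed with probability at least $1-1/e$. By Theorems 3 and 2, the class is learnable and has finite fat-shattering dimension at every scale.

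Suppose $E_i$ and $E_j$, with $1\le i<j$, share a root $\Pi$ at accuracy $\eta$, with channels $\alpha$ and $\beta$. Compress $\Pi$ to block $(i,j)$, and put $A=|0\rangle\langle0|-|1\rangle\langle1|$ and $B=|+\rangle\langle+|-|-\rangle\langle-|$. These operators are traceless, and $\|aA+bB\|=\sqrt{a^2+b^2}$ for real $a,b$. Testing $\alpha$ on $|0\rangle,|1\rangle$ and $\beta$ on $|\pm\rangle$ gives
$$2-4\eta\le\int\operatorname{tr}\Big[\big((\alpha-\tfrac12)A+(\beta-\tfrac12)B\big)\,d\Pi\Big]\le\frac1{\sqrt2}\int\operatorname{tr}d\Pi=\sqrt2 .$$
Hence $\eta>1/8$, and no finite partition of accuracy $1/8$ exists. This refutes Claim C. It also shows that the partition required by DERM need not exist for a learnable class.

## 4 Conclusion

Fat-shattering dimension characterizes learnability when the input states are perfectly distinguishable. In general it is only a necessary condition, even for jointly measurable classes. Theorem 3 gives an exact condition, but its proof incurs an exponential cost in the number of registers. We leave open whether some complexity measure of the states and measurements together determines the sample complexity up to polynomial factors.

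## 5 Supplementary material: proofs

Throughout, the $\sigma_i$ are independent uniform signs. Besides Hoeffding's and Jensen's inequalities, we use two textbook facts [17, Chapter 3]. Neither concerns fat shattering.

**Sauer–Shelah lemma.** Let $1\le d\le n$. A family of sign patterns on at most $n$ coordinates with VC dimension at most $d$ has at most $(en/d)^d$ members.

**Symmetrization bound.** Let $\mathcal G$ be a class of $[0,1]$-valued functions, and let $V_1,\dots,V_n$ be i.i.d. With probability at least $1-\beta$,
$$\sup_{g\in\mathcal G}\Big|\frac1n\sum_ig(V_i)-\mathbb Eg(V_1)\Big|\le2\,\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_i\sigma_ig(V_i)+\sqrt{\frac{\ln(2/\beta)}{2n}}.\tag{2}$$

### 5.1 Proof of Theorem 1

**Step 1: The construction.** Take an orthonormal basis $|z\rangle$ indexed by the integers $z\ge0$. Let $z_1,z_2,\dots$ be the binary digits of $z$, least significant first. Define
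$$E_j=\sum_{z:\,z_j=1}|z\rangle\langle z|,\qquad\tau_n=2^{-n}\sum_{z<2^n}|z\rangle\langle z|,\qquad\rho_{n,i}=2E_i\tau_n\quad(1\le i\le n).$$
Thus $\rho_{n,i}$ is a uniform $n$-bit string conditioned on its $i$th bit being 1. The domain consists of all the $\rho_{n,i}$, and $h_j$ is the hypothesis with operator $E_j$. Item 1 is immediate.

**Step 2: The dimension.** We have
$$f_{h_j}(\rho_{n,i})=\begin{cases}1&j=i,\\ 1/2&j\le n,\ j\ne i,\\ 0&j>n.\end{cases}$$
So every set $\{j:f_{h_j}(x)>r\}$ is empty, a singleton, an initial segment, or everything. Any two such sets are nested or disjoint. Two shattered points, with their witnesses, would give two such sets that are neither. This proves item 2.

**Step 3: The lower bound.** Let $\mathcal D$ be the point mass at $(\rho_{n,i},1)$. Then $h_i$ has risk 0, and every other hypothesis has risk at least $1/2$. An $(\epsilon,\delta)$-PAC rule with $\epsilon<1/2$ must therefore output $h_i$ with probability at least $1-\delta$.

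All labels equal 1, so the rule applies the same POVM $(M_j)_j$ for every $i$. Since $\rho_{n,i}\le2\tau_n$,
$$(1-\delta)n\le\sum_{i=1}^n\operatorname{tr}\big(M_i\rho_{n,i}^{\otimes m}\big)\le2^m\sum_{i=1}^n\operatorname{tr}\big(M_i\tau_n^{\otimes m}\big)\le2^m .$$
No $m$ satisfies this for all $n$, which proves item 3. For the last assertion, fix $n$ and restrict $\rho_{n,1},\dots,\rho_{n,n}$ and $h_1,\dots,h_n$ to the span of $\{|z\rangle:z<2^n\}$. ∎

### 5.2 Proof of Theorem 2

#### 5.2.1 Proof that learnability implies finite fat-shattering dimension

This is the classical no-free-lunch argument, which applies directly to quantum rules. Let $x_1,\dots,x_d$ be $\gamma$-shattered with witnesses $r_i$, which necessarily lie in $[0,1]$. Draw $\sigma$, and let $\mathcal D$ be uniform on the pairs $(x_i,(1+\sigma_i)/2)$. Put
$$G(h)=\frac1d\sum_{i=1}^d\sigma_i(f_h(x_i)-r_i).$$
By (1), $R(h)+G(h)$ does not depend on $h$. By shattering, $\sup_hG(h)\ge\gamma$. The output $\hat h$ of an $(\epsilon,\delta)$-PAC rule has expected excess risk at most $\epsilon+\delta$, so $\mathbb EG(\hat h)\ge\gamma-\epsilon-\delta$.

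Now condition on the $m$ sampled indices. If $i$ was not sampled, then $\sigma_i$ is independent of $\hat h$, and the $i$th summand has mean zero. At most $m$ summands remain, and each is at most 1. Hence $\mathbb EG(\hat h)\le m/d$, which gives $m\ge(\gamma-\epsilon-\delta)d$. ∎

#### 5.2.2 Proof that finite channel dimension implies learnability

All of the combinatorics is in the following lemma.

**Lemma 1 (Rademacher complexity without covering numbers).** Let $\mathcal F$ be a nonempty class of $[0,1]$-valued functions with $\mathrm{fat}_\gamma(\mathcal F)\le d$, where $1\le d\le n$. Put $L=d\ln(en/d)$. For any points $z_1,\dots,z_n$,
$$\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_i\sigma_if(z_i)\le\gamma+2\sqrt{L/n}.$$

*Proof.* Given $\sigma$ and thresholds $r\in[0,1]^n$, say that $f$ *fits* the index $i$ if $\sigma_i(f(z_i)-r_i)\ge\gamma$. Call $J\subseteq\{1,\dots,n\}$ *fittable* if a single $f\in\mathcal F$ fits all its elements. Let $W$ be the largest size of a fittable set. We bound the mean of $W$ from both sides.

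**Step 1: Counting fittable sets.** Fix $r$ and $J$. The sign patterns on $J$ that make it fittable form a family of VC dimension at most $d$, because any set shattered by this family is $\gamma$-shattered by $\mathcal F$ with witnesses $r_i$. By Sauer–Shelah,
$$\Pr_\sigma[J\text{ is fittable}]\le e^L2^{-|J|}.$$
Subsets of fittable sets are fittable. Hence, for every $t>0$,
$$\mathbb E_\sigma(1+t)^W\le\sum_Jt^{|J|}\Pr_\sigma[J\text{ is fittable}]\le e^L(1+t/2)^n .$$
Jensen's inequality gives $\ln(1+t)\,\mathbb E_\sigma W\le L+nt/2$. Use $\ln(1+t)\ge2t/(2+t)$ and take $t=2\sqrt{L/n}$. Since $L\le n$, we get
$$\mathbb E_\sigma W\le\Big(\frac1t+\frac12\Big)\Big(L+\frac{nt}2\Big)=\frac n2+\sqrt{Ln}+\frac L2\le\frac n2+2\sqrt{Ln}.\tag{3}$$

**Step 2: Randomizing the thresholds.** Now fix $\sigma$ and let $r$ be uniform on $[0,1]^n$. A given $f$ fits $i$ with probability at least $f(z_i)-\gamma$ if $\sigma_i=1$, and at least $1-f(z_i)-\gamma$ if $\sigma_i=-1$. Summing over $i$ and taking the supremum over $f$ gives
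$$\mathbb E_rW\ge\frac n2-\gamma n+\sup_{f\in\mathcal F}\sum_i\sigma_i\big(f(z_i)-\tfrac12\big).$$
Average this over $\sigma$, using $\mathbb E\sum_i\sigma_i=0$. Comparing with (3), averaged over $r$, proves the lemma. ∎

**Completing the proof of the theorem.** Put $\eta=\epsilon/8$ and fix a cell. The quantity $\mathrm{DER}(h)$ is the empirical mean of
$$g_h(z,y)=|\alpha_h(z)-y|=y+(1-2y)\alpha_h(z).$$
Given $X$, the outcome $Z$ is independent of $Y$. So (1) and Definition 3 give $|\mathbb Eg_h(Z,Y)-R(h)|\le\eta$.

For a fixed sample, $\sum_i\sigma_iY_i$ has mean zero, and the signs $\sigma_i(1-2Y_i)$ are independent and uniform. The $g_h$ therefore have the same Rademacher average as the $\alpha_h$.

Apply Lemma 1 with $\gamma=\eta$ and (2) with $\beta=\delta/q$, and take a union bound over the cells. With probability at least $1-\delta$, every $h\in\mathrm{Hyp}$ satisfies
$$|\mathrm{DER}(h)-R(h)|\le\Delta:=3\eta+4\sqrt{\frac{d\ln(en/d)}n}+\sqrt{\frac{\ln(2q/\delta)}{2n}}.$$
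On this event DERM has excess risk at most $2\Delta+\eta$. Since $7\eta=7\epsilon/8$, this is at most $\epsilon$ once
$$n\ge C\,\frac{d\ln(2/\epsilon)+\ln(2q/\delta)}{\epsilon^2}$$
for a suitable absolute constant $C$. The rule uses $qn$ samples. ∎

### 5.3 Proof of Theorem 3

Norms and inner products below are those of $L^2(\mu)$.

#### 5.3.1 Proof that coverability implies learnability

Let $\mu$ be the marginal of $\mathcal D$ on states, and fix $h$ with $R(h)\le\inf R+\epsilon/3$. Apply the covering measurement of accuracy $\epsilon/3$ to $\lceil\log_2(2/\delta)\rceil$ disjoint batches, ignoring the labels. Pool the results into one list, of length $K$.

With probability at least $1-\delta/2$, some convex combination of the listed functions is within $\epsilon/3$ of $f_h$. Expression (1) is affine and 1-Lipschitz in $f_h$. Hence some listed hypothesis has risk at most $\inf R+2\epsilon/3$.

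Test each listed hypothesis on its own $\lceil18\epsilon^{-2}\ln(4K/\delta)\rceil$ fresh samples, and output one with the fewest errors. By Hoeffding's inequality, with probability at least $1-\delta/2$ all the observed error rates are within $\epsilon/6$ of the risks. When both events hold, the output has excess risk at most $\epsilon$. ∎

#### 5.3.2 Proof that learnability implies coverability

Put $\eta=\epsilon^2/4$ and $T=\lceil2/\epsilon^2\rceil$. Take an $(\eta,1/2)$-PAC rule that uses $m$ samples. A *round* runs this rule on $m$ fresh registers with independent, uniformly random labels. The covering measurement performs $2^{(m+1)T}$ groups of $T$ rounds and lists all the outputs. To analyze it, fix $\mu$ and $h$.

**Step 1: One round.** For any function $u:\mathcal X\to[-1,1]$, we claim that the output $h'$ of a round satisfies
$$\langle f_h-f_{h'},u\rangle\le\eta\tag{4}$$
with probability at least $2^{-m-1}$.

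Suppose first that the labels were instead drawn with $\Pr[Y=1\mid X=x]=(1+u(x))/2$. By (1), the left side of (4) would equal $R(h')-R(h)$, so (4) would hold with probability at least $1/2$. Given the states, each label string has probability at most 1 under this law, and exactly $2^{-m}$ under the uniform law. The claim follows.

**Step 2: Averaging the rounds.** Let $h_1,\dots,h_T$ be the outputs of one group, and put $s_t=\sum_{j\le t}(f_h-f_{h_j})$, with $s_0=0$. Round $t$ is independent of the earlier rounds. Conditionally on them, we may therefore apply (4) with $u=s_{t-1}/T$.

With probability at least $p=2^{-(m+1)T}$, all $T$ of these inequalities hold. In that case
$$\|s_t\|^2\le\|s_{t-1}\|^2+2\eta T+1\qquad(1\le t\le T).$$
Summing over $t$ and dividing by $T^2$ yields
$$\Big\|f_h-\frac1T\sum_{t=1}^Tf_{h_t}\Big\|^2\le2\eta+\frac1T\le\epsilon^2 .$$
There are $1/p$ independent groups, so at least one succeeds with probability at least $1-1/e>1/2$. ∎
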